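# On-line probabilistic classifiers can be made exactly valid with sublinear regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised Confidence Machines (conformal predictors) are exactly valid on-line: under every exchangeable distribution, their errors at confidence level $1-\delta$ are independent and have probability $\delta$. They need a learning algorithm that ignores the order of the data or stays frozen during calibration. We show that neither restriction is necessary. Let the label space be finite and the object space arbitrary, and take any on-line algorithm that outputs label probabilities. We construct an exactly valid randomised predictor that is also well-calibrated on every data sequence fixed in advance. On every such sequence its p-values approach, on average, those of forecasts having sublinear expected log-loss regret against the given algorithm. Hence, under any distribution for which the algorithm has sublinear Kullback–Leibler risk, the predictor attains on average the correct conditional coverage and the smallest size compatible with it. We also show that no Transductive or Inductive Confidence Machine can do this for all stationary data, and that the optimality claim fails if coverage is not conditioned on the current object. The construction is not computationally efficient.

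## 1 Introduction

Vovk [16] proved that randomised Transductive and Inductive Confidence Machines (rTCM and rICM, now called smoothed full and split conformal predictors) are *exactly valid*. Whatever exchangeable distribution generates the examples, their errors at confidence level $1-\delta$ are independent tosses of a coin with bias $\delta$.

This guarantee restricts the learning algorithm. An rTCM treats its data as an unordered bag, and an rICM keeps its decision rule fixed while calibrating it. That excludes models updated by a gradient step after each example, filters, and sequence models that read their whole history. Such algorithms are chosen because the order of the data may matter. Their scores need not be exchangeable even when the examples are, so ranking the scores does not give exact validity. The methods that accommodate them control a long-run frequency or the error probability at a single trial (see §6).

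The second open problem of [16] asks whether rTCMs are the most powerful exactly valid predictors. Behind it lies the question of how much predictive power is compatible with exact validity. We prove that, for finitely many labels, asymptotically all the power of any probability forecaster is (Theorem 1). Nothing is assumed about the symmetry, stability or complexity of the forecaster, and the comparison with it holds on each individual data sequence.

The proof has two main ingredients. The first is a dichotomy: either the forecaster can be matched by rules that stay frozen for long stretches, or its advantage over those rules is strong evidence against exchangeability. In the first case an rICM suffices. In the second we use unfrozen forecasts, and the evidence bounds the resulting increase in the probability of *every* pattern of errors, however unlikely. The second ingredient removes the remaining discrepancy exactly.

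## 2 Forecasters and region predictors

Examples $z_t=(x_t,y_t)$ belong to $\mathbf Z:=\mathbf X\times\mathbf Y$. The object space $\mathbf X$ is an arbitrary measurable space. Except in Corollary 3, the label space $\mathbf Y$ has $K<\infty$ elements. All algorithms are measurable, and their random numbers are independent of the data.

At trial $t$ a *randomised region predictor* sees $z_1,\dots,z_{t-1},x_t$ and assigns a p-value $p_t(y)\in[0,1]$ to each label. It may remember the random numbers it used earlier. Its predictive regions and error counts are

$$\Gamma_t^\delta:=\{y\mid p_t(y)>\delta\},\qquad \mathrm{Err}_n^\delta:=\#\{t\le n\mid y_t\notin\Gamma_t^\delta\}.$$

The predictor is *exactly valid* if $p_1(y_1),p_2(y_2),\dots$ are independent and uniform on $[0,1]$ under every exchangeable distribution on $\mathbf Z^\infty$. This is the conclusion of Corollary 3 in [16]. It implies that the errors at each level $1-\delta$ are independent Bernoulli variables with parameter $\delta$.

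A *forecaster* $R$ maps $z_1,\dots,z_{t-1},x_t$ to a probability distribution $R_t$ on $\mathbf Y$.

Someone who believes a forecast $\rho$ can turn it into regions in a standard way (cf. [11]). Call a linear order $\prec$ on $\mathbf Y$ *compatible* with $\rho$ if $y\prec y'$ implies $\rho(y)\le\rho(y')$. Choose a compatible order, possibly at random, and a fresh uniform random number $\tau\in(0,1)$. The numbers

$$u(y):=\sum_{y'\prec y}\rho(y')+\tau\rho(y)\tag{1}$$

are *nominal p-values* for $\rho$. If $y$ is drawn from $\rho$, then $u(y)$ is uniform. By the Neyman–Pearson lemma, the expected size of $\{y\mid u(y)>\delta\}$ is

$$s_\delta(\rho):=\min\Big\{\sum_y\phi(y)\ \Big|\ \phi:\mathbf Y\to[0,1],\ \sum_y\rho(y)\phi(y)\ge1-\delta\Big\},$$

the least possible for a randomised region with coverage $1-\delta$ under $\rho$. Nominal p-values carry no guarantee when the forecast is wrong.

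## 3 Exact validity for an arbitrary forecaster

**Theorem 1** *Let $\mathbf Y$ be finite and let $R$ be any forecaster. There is a randomised algorithm that outputs, at each trial $t$, a forecast $\rho_t$, nominal p-values $u_t$ for $\rho_t$, and p-values $p_t$, with the following properties. The predictor $(p_t)$ is exactly valid. For every fixed sequence in $\mathbf Z^\infty$ and every $n$,*

$$\mathbb E\sum_{t\le n}\ln\frac{R_t(y_t)}{\rho_t(y_t)}\le Cn^{0.99},\tag{2}$$

$$\mathbb E\sum_{t\le n}\max_y|p_t(y)-u_t(y)|\le Cn^{0.99},\tag{3}$$

$$\mathbb E\sup_\delta|\mathrm{Err}_n^\delta-n\delta|\le Cn^{0.99}.\tag{4}$$

*The expectations are over the algorithm's random numbers, and $C$ depends only on $K$. Moreover, on every fixed sequence, $\sup_\delta|\mathrm{Err}_n^\delta/n-\delta|\to0$ almost surely.*

Inequality (2) says that the forecasts $\rho_t$ are asymptotically at least as good as those of $R$. Inequality (3) says that the predictor behaves almost as if it believed them. In general $\rho_t$ cannot be $R_t$ itself, since $R$ may be badly wrong on i.i.d. data.

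Now let the data follow an arbitrary distribution $P$ on $\mathbf Z^\infty$. Write $P_t$ for the conditional distribution of $y_t$ given $z_1,\dots,z_{t-1},x_t$. The Kullback–Leibler risk of the forecaster is

$$D_n:=\sum_{t\le n}\mathbb E\,\mathrm{KL}(P_t\,\|\,R_t).$$

For a fixed $\delta\in(0,1)$, put

$$\mathrm{cov}_t:=\mathbb P(y_t\in\Gamma_t^\delta\mid z_1,\dots,z_{t-1},x_t),\qquad \mathrm{size}_t:=\mathbb E(\#\Gamma_t^\delta\mid z_1,\dots,z_{t-1},x_t).$$

**Corollary 1** *For every $P$, $\delta$ and $n$, the predictor of Theorem 1 satisfies*

$$\frac1n\sum_{t\le n}\mathbb E\Big(|\mathrm{cov}_t-(1-\delta)|+|\mathrm{size}_t-s_\delta(P_t)|\Big)\le C'\Big(\sqrt{D_n/n}+n^{-0.005}\Big),\tag{5}$$

*where $C'$ depends only on $K$ and $\delta$.*

Thus, whenever $D_n=o(n)$, the predictor matches an oracle that knows $P$ and outputs the smallest region of conditional coverage $1-\delta$. No stationarity or mixing is required. Choosing $R$ to be a suitable mixture gives the next statement.

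**Corollary 2** *Let $\mathbf X$ be a standard Borel space, let $\mathbf Y$ be finite, and let $\mathcal P$ be any countable set of distributions on $\mathbf Z^\infty$. There is one exactly valid predictor for which the left-hand side of (5) tends to zero for every $\delta$, under every $P\in\mathcal P$ and under every stationary $P$.*

The method also covers bounded regression, where forecasts are distributions on $[0,1]$.

**Corollary 3** *Let $\mathbf Y=[0,1]$. For every forecaster $R$ there is an exactly valid predictor with the following property. If $D_n=o(n)$ under $P$, then for every $\delta$*

$$\frac1n\sum_{t\le n}\mathbb E|\mathrm{cov}_t-(1-\delta)|\to0,\qquad \limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\big(\mathrm{Leb}(\Gamma_t^\delta)-\lambda_t\big)\le0,$$

*where $\lambda_t$ is the least length of an interval of $P_t$-probability at least $1-\delta$.*

All proofs are in the Appendix.

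## 4 Switching Confidence Machine

This section defines the algorithm of Theorem 1.

### Epochs, rules and cells

Time is divided into *epochs*, numbered $M=M_0,M_0+1,\dots$. Epoch $M$ has $m$ trials, and its parameters are

$$m:=M^{26},\quad k:=M^3,\quad \epsilon:=M^{-3},\quad L:=M^4,\quad J:=M^{15},\quad \kappa:=\frac{\epsilon}{2L^2}.$$

We take $M_0$ to be the larger of $K$ and a sufficiently large absolute constant. Each epoch uses fresh random numbers and depends on earlier examples only through $R$. Fix an epoch and the examples preceding it, and renumber its trials $1,\dots,m$.

A *rule* $f$ is a measurable map from objects to distributions on $\mathbf Y$. We write $f(z):=f(y\mid x)$. The smoothed rule $\bar f:=(1-\epsilon)f+\epsilon/K$ is at least $1/L$ everywhere. Before $x_t$ is seen, $R_t$ is a rule determined by the past.

Given finitely many sequences of rules $g^i_t$ and prior weights $\pi_i$, their *mixture* $r_t$ is the average of the $g_t^i$ with weights proportional to $\pi_i\prod_{s<t}g^i_s(z_s)$. For every $h$ and $i$,

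$$\prod_{t\le h}r_t(z_t)=\sum_{i'}\pi_{i'}\prod_{t\le h}g^{i'}_t(z_t)\ \ge\ \pi_i\prod_{t\le h}g^i_t(z_t).\tag{6}$$

The products run from the trial at which the mixture is started.

A *machine* is a randomised algorithm that assigns, at trial $t$, a *cell* $c_t(y)\in\{1,\dots,M\}$ to every label. We call $c_t(y_t)$ the *observed cell*. Cells are converted to p-values by

$$p_t(y):=\frac{c_t(y)-\tau''_t}{M},\tag{7}$$

where $\tau''_t$ is a fresh uniform random number.

We first define the *main machine*. It also produces the rules $\rho_t$ and their nominal p-values $u_t$. For $z=(x,y)$ put

$$\psi_{t,j}(z):=\mathbb P\{u_t(y)\le j/M\}-j/M,\qquad j=1,\dots,M,$$

where $u_t$ is computed at the object $x$ and the probability is over $\tau$ and the order in (1). This function has mean zero under $\rho_t(\cdot\mid x)$. Hence the $2M$ functions

$$\rho_t\cdot(1\pm\psi_{t,j}/M)$$

are rules. We call them the *tilts* of $\rho_t$. They profit from miscalibration of $\rho_t$.

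### Experts

Before seeing $x_t$, the main machine will have a rule $r_t$ and a probability kernel $a_t(j\mid z)$ from examples to cells. They will be such that each function

$$\sigma_{t,j}(z):=M\,r_t(z)\,a_t(j\mid z),\qquad j=1,\dots,M,\tag{8}$$

is a rule.

An *expert* is a partial function from $\{1,\dots,m\}$ to $\{1,\dots,M\}$ defined at no more than $J$ points. Its first rule $f_1$ is the uniform one. If the expert maps $t$ to $j$, then

$$f_{t+1}:=(1-\kappa)f_t+\kappa\bar\sigma_{t,j},\tag{9}$$

and otherwise $f_{t+1}:=f_t$. Thus $f_t\ge1/L$, and $f_t$ is available before $r_t$ has to be defined. The number $N$ of experts is at most $(mM+1)^J$, so $\ln N\le M^{16}$.

### First phase

Split the epoch into blocks of $k$ trials. For each block toss an independent coin with probability $1/M$ of heads. A block of the first phase is a *probe* if its coin shows heads, and is *ordinary* otherwise.

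Throughout a block with first trial $t_0$, the rule $\rho_t$ is the same weighted average of the experts' rules $f_{t_0}$. The weights come from exponential weighting, updated on probe blocks only. The loss of an expert on such a block is

$$-\frac1{k\ln L}\sum_{t\text{ in the block}}\ln f_{t_0}(z_t)\in[0,1],$$

and the learning rate is $\sqrt{8k\ln N/m}$. Ties in (1) are broken by a fixed order on $\mathbf Y$.

The cells are chosen as follows.

- In a probe block, all labels receive the same uniformly random cell.
- In an ordinary block we run an rICM. At its $i$th trial $t$, let $c_t(y):=\lceil Mw_t(y)\rceil$, where
$$w_t(y):=\frac{\#\{s\mid t_0\le s<t,\ u_s(y_s)<u_t(y)\}+\tau'_t}{i}\tag{10}$$
and $\tau'_t$ is a fresh uniform random number.

In each block, let $q_t$ be the mixture, with uniform prior, of the following $2Mk$ sequences of rules: use a given tilt of $\rho_t$ for the first $i$ trials of the block ($1\le i\le k$), and use $\rho_t$ afterwards. Let $r_t$ be the mixture of $\bar R_t$ and $q_t$ with equal prior weights, started at the beginning of the epoch. Set $a_t(j\mid z):=1/M$.

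The *evidence* is

$$\Lambda:=\sum_{t\text{ in probe blocks so far}}\ln\frac{r_t(z_t)}{\rho_t(z_t)}.$$

The first phase ends with the first block after which $\Lambda\ge5\epsilon m$, or with the epoch if there is no such block. Denote its last trial by $S$.

### Second phase

For $t>S$, let $\rho_t=r_t$ be a new mixture, started at trial $S+1$, of:

- the rules $\bar R_t$, with prior weight $1/3$;
- each expert, with prior weight $1/(3N)$;
- each of the tilts of $\rho_t$ itself, with prior weight $1/(6M)$.

This is a fixed-point equation for $\rho_t$ and the distribution of its tie-breaking order. The Appendix shows that it has a measurable solution.

Set $c_t(y):=\lceil Mu_t(y)\rceil$, and let $a_t(j\mid x,y)$ be the probability that this cell is $j$ when the object is $x$. Since $u_t(y)$ is uniform for $y\sim\rho_t(\cdot\mid x)$, the functions (8) are rules.

In both phases, the rules, the kernels and the time $S$ depend only on the data and the block coins.

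### Completion

The main machine is nearly valid in a multiplicative sense.

**Lemma 1** *Let any $h\le m$ examples be presented to the main machine in uniformly random order. Then every sequence of $h$ observed cells has probability at most $(1+1/M)M^{-h}$.*

Any machine with this property can be completed to an exact one.

**Lemma 2** *Suppose a machine satisfies the conclusion of Lemma 1. There is a second machine, the* compensator, *with the following property. Run the first machine with probability $M/(M+1)$ and the compensator otherwise. Then, for any $h\le m$ examples presented in uniformly random order, the observed cells are uniform on $\{1,\dots,M\}^h$.*

The *Switching Confidence Machine* makes this random choice at the start of each epoch and outputs the p-values (7). It takes $\rho_t$ and $u_t$ from the main machine in either case.

## 5 Two limitations

The machines of [16] cannot have the property in Corollary 2.

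**Theorem 2** *Let $\mathbf X$ be a single point and $\mathbf Y=\{0,1\}$. For every $\gamma>0$ there is a stationary distribution under which, from some trial on, each label is determined by the past, and yet every rTCM and every rICM satisfies, for all $\delta$ and $n$,*

$$\frac1n\sum_{t\le n}\mathbb E\,\#\Gamma_t^\delta\ \ge\ \frac2n\sum_{t\le n}\mathbb P\{y_t\in\Gamma_t^\delta\}-\gamma.$$

Under this distribution a well-calibrated rTCM needs average size close to $2(1-\delta)$, whereas the predictor of Corollary 2 needs $1-\delta$. Under an i.i.d. distribution $Q^\infty$ without objects, every exactly valid predictor has expected size at least $s_\delta(Q)$, because its region is independent of the next label. The predictor of Corollary 2 attains this bound on average in the limit. So rTCMs are not the most powerful exactly valid predictors once power is also measured on dependent data.

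The oracle in Corollary 1 has coverage $1-\delta$ given the past *and the current object*. One might hope to match every predictor that has the right coverage given the past alone. Such a predictor has independent Bernoulli errors under $P$, but matching it can be impossible.

**Theorem 3** *Let $\mathbf Y=\{0,1\}$ and $\delta=1/2$. There are a standard Borel space $\mathbf X$ and a distribution $P$ on $\mathbf Z^\infty$ such that:*

1. *some predictor errs at each trial with conditional probability $1/2$ given all earlier examples and errors, and its average expected region size tends to $1/2$;*
2. *every exactly valid predictor with $\limsup_n\mathbb E_P\,\mathrm{Err}_n^\delta/n\le1/2$ has $\liminf_n\frac1n\sum_{t\le n}\mathbb E_P\,\#\Gamma_t^\delta\ge0.55$.*

## 6 Relations to other approaches

### Exactly valid prediction

Vovk [17] constructed an rTCM that is asymptotically optimal under all i.i.d. distributions. On-line compression models [18] extend exact validity to other specified statistical models. The universality theorems for conformal prediction [15, 18] show that validity under exchangeability forces a permutation structure. None of these results compares an exactly valid predictor with an arbitrary forecaster on arbitrary data.

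Chernozhukov, Wüthrich and Zhu [5] and Barber et al. [2] allow algorithms that use the order of the data. Their methods are valid under exchangeability and approximately valid under certain departures from it. These guarantees do not give independence of successive on-line errors.

### Adversarial on-line prediction

Long-run calibration on every sequence is due to Gibbs and Candès [6], with a much better rate than (4). Angelopoulos, Barber and Bates [1] combine it with convergence of the coverage on i.i.d. data when the score function converges. Principato and Stoltz [9] combine it with asymptotic efficiency, and Gui, Barber and Ma [7] study the cost of enforcing it. What Theorem 1 adds is the exact joint law of all the errors together with a regret bound against any forecaster.

Srinivas [14] shows that one algorithm cannot be optimal for both arbitrary and exchangeable sequences. His benchmark is the best fixed interval in hindsight, up to a multiplicative factor, so there is no conflict with our results.

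### Sources of the techniques

Indexing experts by their few update times follows Ben-David, Pál and Shalev-Shwartz [3]. The update (9) is a greedy mixture step in the manner of Li and Barron [8]. Using a forecaster's likelihood advantage as evidence is the idea of universal inference [20], which was applied to testing exchangeability in [10]. Here the experts replace the maximum-likelihood i.i.d. model, which is useless on a general object space.

The fixed point in the second phase is a form of defensive forecasting [19]. The mixture behind Corollary 2 follows Ryabko [12], and Theorem 3 uses Shamir's secret sharing [13].

## 7 Conclusion

For finite label spaces, one randomised predictor can have all of the following:

- the exact finite-sample validity of [16] under exchangeability;
- long-run calibration on every fixed data sequence;
- asymptotically, the predictive quality of any given forecaster.

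Theorem 1 is an existence result. Its constants are enormous, and the algorithm sums over exponentially many experts and permutations. Three questions remain open.

1. Can the same be done in polynomial time, given oracle access to $R$?
2. What are the optimal exponents in (2) and (3)?
3. Does Corollary 3 remain true when the oracle may use arbitrary measurable sets?

## References

[1] A. N. Angelopoulos, R. F. Barber, and S. Bates. Online conformal prediction with decaying step sizes. arXiv:2402.01139, 2024.

[2] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics*, 51:816–845, 2023.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proceedings of COLT*, 2009.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[5] V. Chernozhukov, K. Wüthrich, and Y. Zhu. Exact and robust conformal inference methods for predictive machine learning with dependent data. In *Proceedings of COLT*, 2018.

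[6] I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. In *Proceedings of NeurIPS*, 2021.

[7] Y. Gui, R. F. Barber, and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

[8] J. Q. Li and A. R. Barron. Mixture density estimation. In *Proceedings of NIPS*, 1999.

[9] G. Principato and G. Stoltz. Adaptive conformal inference through the lens of Blackwell approachability. arXiv:2510.15824, 2025.

[10] A. Ramdas, J. Ruf, M. Larsson, and W. M. Koolen. Testing exchangeability: fork-convexity, supermartingales, and e-processes. arXiv:2102.00630, 2021.

[11] Y. Romano, M. Sesia, and E. J. Candès. Classification with valid and adaptive coverage. In *Proceedings of NeurIPS*, 2020.

[12] B. Ya. Ryabko. Prediction of random sequences and universal coding. *Problems of Information Transmission*, 24:87–96, 1988.

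[13] A. Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

[14] V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

[15] R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

[16] V. Vovk. On-line Confidence Machines are well-calibrated. Technical Report CLRC-TR-02-01, Royal Holloway, University of London, 2002.

[17] V. Vovk. A universal well-calibrated algorithm for on-line classification. *Journal of Machine Learning Research*, 5:575–604, 2004.

[18] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World.* Springer, second edition, 2022.

[19] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proceedings of AISTATS*, 2005.

[20] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117:16880–16890, 2020.

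## Appendix: Proofs

We have $\epsilon m=M^{23}$ and $\ln N\le M^{16}$. Hence, for all $M$ above an absolute constant,

$$4L^2\epsilon^{-2}(1+\ln m)\ln L\le J,\tag{11}$$

$$\big(\sqrt{km\ln N}+kJ\big)\ln L\le\epsilon m,\tag{12}$$

$$\ln(3N)+J\ln L+\ln M\le\epsilon m,\tag{13}$$

and $\ln(2Mk)\le k/M^2$. We will repeatedly use $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$.

### The second phase is well defined

Fix $t>S$ and an object $x$. The current mixture weights are determined by earlier trials. Let $\alpha>0$ be the total weight of $\bar R$ and the experts, and let $v$ be their weighted average forecast at $x$. Let $\beta_{j,\pm}$ be the weights of the tilts.

Take a distribution $\rho$ on $\mathbf Y$ and a distribution $\pi$ on linear orders. Tile $[0,1]$ by intervals of lengths $\rho(y)$, in an order drawn from $\pi$. Let $\ell(y,j)$ be the expected length of the part of the interval of $y$ that lies in $[0,j/M]$. Define

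$$\Phi(\rho,\pi)(y):=\alpha v(y)+\sum_{j,\pm}\beta_{j,\pm}\Big(\rho(y)\pm\frac{\ell(y,j)-\rho(y)j/M}{M}\Big).$$

We need $\rho=\Phi(\rho,\pi)$ with $\pi$ concentrated on orders compatible with $\rho$.

Since $0\le\ell(y,j)\le\rho(y)$ and $\sum_y\ell(y,j)=j/M$, the vector $\Phi(\rho,\pi)$ is a probability distribution. It is continuous in $(\rho,\pi)$ and affine in $\pi$. The admissible $\pi$ form a non-empty convex set whose graph over $\rho$ is closed. Kakutani's theorem, applied to $\rho\mapsto\{\Phi(\rho,\pi)\mid\pi\text{ admissible}\}$, gives a solution.

The solution set has a compact graph over the parameters $(\alpha,v,\beta)$, so its lexicographically smallest element is a Borel function of them. We use this solution. It is strictly positive because $\rho\ge\alpha v$.

### Proof of Lemma 1

The idea is that someone who knew the bag of examples could maintain a rule that is rarely beaten by the rules (8). That rule changes so seldom that it is always one of the experts. In the second phase $r_t$ does almost as well as every expert, and the evidence collected earlier covers the difference.

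Fix a sequence $e=(e_1,\dots,e_h)$ of cells and condition on all block coins. Let $\mathcal F_t$ be generated by the first $t$ draws from the bag and the other random numbers of the first $t$ trials. Given $\mathcal F_{t-1}$, the example $z_t$ has distribution $Q_t$, the empirical distribution of the $h-t+1$ remaining examples. The total variation distance between $Q_t$ and $Q_{t+1}$ is at most $1/(h-t+1)$.

*Step 1: a comparison expert.* Let $g_1$ be the uniform rule. Call $t$ an *update* if

$$\int\frac{\bar\sigma_{t,e_t}}{g_t}\,dQ_t>1+\epsilon.$$

At an update put $g_{t+1}:=(1-\kappa)g_t+\kappa\bar\sigma_{t,e_t}$, and otherwise put $g_{t+1}:=g_t$. Both $g_t$ and the event that $t$ is an update are determined by $\mathcal F_{t-1}$.

Since $g_t\ge1/L$, the function $v:=\bar\sigma_{t,e_t}/g_t-1$ takes values in $[-1,L]$. At an update, therefore,

$$\int\ln\frac{g_{t+1}}{g_t}\,dQ_t=\int\ln(1+\kappa v)\,dQ_t\ge\kappa\epsilon-\kappa^2L^2=\frac{\epsilon^2}{4L^2}.$$

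All the functions $\ln g_t$ take values in $[-\ln L,0]$. Replacing $Q_t$ by $Q_{t+1}$ changes the integral of $\ln g_{t+1}$ by at most $(\ln L)/(h-t+1)$, and these changes total at most $\ln L\ln m$ over $t<h$. By telescoping, the number of updates times $\epsilon^2/(4L^2)$ is at most $(1+\ln m)\ln L$.

By (11) there are at most $J$ updates. Consequently, on every realisation, $g_1,\dots,g_h$ are the rules of some expert.

*Step 2: a product with expectation at most one.* Call a trial $t\le h$ *exposed* if it lies in a probe block or in the second phase. At an exposed trial, the observed cell has distribution $a_t(\cdot\mid z_t)$ given $\mathcal F_{t-1}$ and $z_t$. Put $b_t:=L$ at updates and $b_t:=\exp(3\epsilon)$ otherwise. Attach to each exposed trial the factor

$$X_t:=\frac{M\,\mathbb I_{c_t(y_t)=e_t}}{b_t}\cdot\frac{r_t(z_t)}{g_t(z_t)}.$$

By (8),

$$\mathbb E(X_t\mid\mathcal F_{t-1})=\frac1{b_t}\int\frac{\sigma_{t,e_t}}{g_t}\,dQ_t\le1.$$

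Indeed, the integrand never exceeds $L$. When $t$ is not an update, the integral is at most $(1+\epsilon)/(1-\epsilon)\le\exp(3\epsilon)$.

Next consider an ordinary block, truncated at $h$ if necessary, of length $l$. Given the past at its start, its examples are exchangeable and its rule $\rho_t$ is fixed. The numbers $u_t(y_t)$ in the block are therefore exchangeable. They are almost surely distinct because $\rho_t>0$. Their sequential ranks are thus independent and uniform, and by (10) so are the observed cells. Attach to the block the factor $M^l$ times the indicator that its observed cells agree with $e$. This factor has conditional expectation one.

The type of each block is known at its start. Hence the product $X$ of all the factors satisfies $\mathbb EX\le1$.

*Step 3: the product is large after a switch.* We use the standard bound for exponential weighting ([4], Theorem 2.2). With losses in $[0,1]$, at most $B$ rounds and learning rate $\sqrt{8\ln N/B}$, the cumulative weighted average loss never exceeds the cumulative loss of any expert by more than $\sqrt{(B/2)\ln N}$.

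Apply this to the probe blocks with $B=m/k$, and use the concavity of the logarithm. An expert's rule changes inside at most $J$ blocks. So, for every expert $f$,

$$\sum_{t\text{ in probe blocks}}\ln\frac{f_t(z_t)}{\rho_t(z_t)}\le\big(\sqrt{km\ln N}+kJ\big)\ln L\le\epsilon m.\tag{14}$$

This inequality and (6) hold pathwise for all experts, so they apply to $g$.

Suppose that $S<h$ and the observed cells are $e$. Then $\Lambda\ge5\epsilon m$, and (14) and (6) give

$$\sum_{t\text{ exposed}}\ln\frac{r_t(z_t)}{g_t(z_t)}\ge4\epsilon m-\ln(3N).$$

The product of the $b_t$ is at most $L^J\exp(3\epsilon m)$. By (13), $X\ge M^{h+1}$. Markov's inequality now yields

$$\mathbb P\{S<h\text{ and the observed cells are }e\}\le M^{-h-1}.$$

*Step 4: no switch.* On the event that trial $h$ is still in the first phase, the machine has so far behaved like one that never leaves that phase. By Step 2 and the definition of probe blocks, the observed cells of the latter machine are uniform. This event therefore contributes at most $M^{-h}$. Adding the two bounds proves the lemma. ∎

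### Proof of Lemma 2

The compensator will supply exactly the probability that the first machine leaves unused.

For $\mathbf z=(z_1,\dots,z_h)$, let $\nu_h(e\mid\mathbf z)$ be the probability that the first machine's observed cells are $e$ when $\mathbf z$ is presented in uniformly random order. Write $\mathbf z^{-i}$ for $\mathbf z$ with $z_i$ deleted, and $ej$ for the sequence $e$ followed by the cell $j$. Conditioning on which example comes last gives, for $e$ of length $h-1$,

$$\sum_j\nu_h(ej\mid\mathbf z)=\frac1h\sum_{i=1}^h\nu_{h-1}(e\mid\mathbf z^{-i}).\tag{15}$$

Define

$$\mu_h(e\mid\mathbf z):=(M+1)M^{-h}-M\nu_h(e\mid\mathbf z).$$

By assumption $\mu_h\ge0$. It sums to one over $e$ and is symmetric in $\mathbf z$. It also satisfies (15), because $\nu_h$ and $M^{-h}$ both do.

Suppose the compensator's observed cells so far are $e$. For each label $y$ it forms $\mathbf z=(z_1,\dots,z_{h-1},(x_h,y))$ and sets $c_h(y):=j$ with probability

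$$\frac{\mu_h(ej\mid\mathbf z)}{\sum_{j'}\mu_h(ej'\mid\mathbf z)}.\tag{16}$$

If the denominator vanishes, it chooses the cell uniformly.

We claim that, under a uniformly random order, its observed cells have distribution $\mu_h$. This is trivial for $h=0$. Assume it for $h-1$. By (15) for $\mu$, the first $h-1$ observed cells equal $e$ with probability $\sum_{j'}\mu_h(ej'\mid\mathbf z)$. The ratio (16) does not depend on the order of $\mathbf z$, so the probability of $ej$ is $\mu_h(ej\mid\mathbf z)$. This proves the claim.

Finally, $\frac M{M+1}\nu_h+\frac1{M+1}\mu_h=M^{-h}$. ∎

### Proof of Theorem 1

*Exact validity.* Fix an epoch. Let $H$ be the conditional probability, given the data, that its observed cells form a specified sequence. By Lemmas 1 and 2, the average of $H$ over all permutations of the epoch's examples is $M^{-m}$, whatever the earlier examples are.

An exchangeable distribution is invariant under these permutations. Hence $\mathbb E(FH)=M^{-m}\,\mathbb EF$ for every bounded function $F$ of the earlier examples and earlier random numbers. The observed cells of the epoch are therefore uniform and independent of all earlier p-values. By (7), the predictor is exactly valid.

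*Regret in one epoch.* From now on the data sequence is fixed. In the estimates for one epoch, all implied constants are absolute. Put

$$G:=\sum_{t\le S}\ln\frac{r_t(z_t)}{\rho_t(z_t)}.$$

Whether a block belongs to the first phase, and what it contributes to $G$, are determined by the coins of earlier blocks. So the final evidence satisfies $\mathbb E\Lambda=\mathbb EG/M$. The stopping rule gives $\Lambda\le5\epsilon m+k\ln L\le6\epsilon m$. Therefore

$$\mathbb EG\le6m/M^2.\tag{17}$$

Using (6) in each phase and $\ln(R_t/\bar R_t)\le2\epsilon$, we obtain

$$\mathbb E\sum_{t\le m}\ln\frac{R_t(z_t)}{\rho_t(z_t)}\le\mathbb EG+\ln6+2\epsilon m=O(m/M^2).\tag{18}$$

*Calibration of the nominal p-values.* For a first-phase block $b$, let $A_b$ be the maximum of $|\sum_{t\in I}\psi_{t,j}(z_t)|$ over all $j$ and all initial segments $I$ of the block. Applying (6) to $q_t$ gives

$$\sum_{t\in b}\ln\frac{q_t(z_t)}{\rho_t(z_t)}\ge\frac{A_b}M-\frac k{M^2}-\ln(2Mk)\ge\frac{A_b}M-\frac{2k}{M^2}.$$

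By (6) for $r_t$, the left-hand sides sum to at most $G+\ln2$. With (17) this yields

$$\mathbb E\sum_bA_b=O(m/M).\tag{19}$$

In the second phase, (6) gives $\prod_{t>S}(1\pm\psi_{t,j}(z_t)/M)\le6M$. Hence

$$\max_j\Big|\sum_{t>S}\psi_{t,j}(z_t)\Big|\le M\ln(6M)+m/M=O(m/M).\tag{20}$$

For a set $I$ of trials define

$$\mathrm{disc}(I):=\sup_{a\in[0,1]}\big|\#\{t\in I\mid u_t(y_t)\le a\}-a\,\#I\big|.$$

Given the block coins, the variables $u_t(y_t)$ are independent. We apply Hoeffding's bound for the expected maximum at the $M$ points $j/M$, and monotonicity between these points. For any $I$ determined by the coins this gives

$$\mathbb E(\mathrm{disc}(I)\mid\text{coins})\le\max_j\Big|\sum_{t\in I}\psi_{t,j}(z_t)\Big|+\sqrt{\#I\,\ln M}+\frac{\#I}M.\tag{21}$$

For an initial segment of a first-phase block $b$, the right-hand side is at most $A_b+2k/M$. Since disc is subadditive over disjoint sets, (19)–(21) imply

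$$\mathbb E\,\mathrm{disc}(\{1,\dots,m\})=O(m/M).\tag{22}$$

*Distance between the two kinds of p-values.* Let $d_t:=\max_y|p_t(y)-u_t(y)|\le1$. The expected number of trials spent in probe blocks or under the compensator is at most $2m/M$. At the remaining trials of the second phase, $d_t\le1/M$.

At the $i$th trial of an ordinary block $b$ of the main machine, (10) gives

$$d_t\le\frac{\mathrm{disc}(I)+1}i+\frac1M,$$

where $I$ consists of the first $i-1$ trials of the block. Given the coins, the expected total for this block is at most $(A_b+2k/M+1)(1+\ln k)+k/M$. By (19),

$$\mathbb E\sum_{t\le m}d_t=O\Big(\frac{m\ln M}M\Big).\tag{23}$$

*Calibration of the predictor.* Put

$$V_M:=\sup_\delta\big|\#\{t\le m\mid p_t(y_t)\le\delta\}-m\delta\big|.$$

For any $a>0$, at most $\sum_td_t/a$ trials have $d_t>a$. Therefore

$$V_M\le\mathrm{disc}(\{1,\dots,m\})+am+\frac1a\sum_{t\le m}d_t.$$

Taking $a=M^{-1/2}$ and using (22) and (23), we get

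$$\mathbb EV_M=O\big(mM^{-1/2}\ln M\big).\tag{24}$$

*Summing over epochs.* Trial $n$ lies in an epoch whose number is $O(n^{1/27})$, where the constant now depends on $K$. An unfinished epoch contributes at most $m$ to each of (3) and (4). It contributes at most $m\ln L+2\epsilon m+\ln3$ to (2), by $\rho_t\ge1/L$ in the first phase and (6) in the second.

Adding (18), (23) and (24) over the completed epochs, we bound all three left-hand sides by $O(n^{53/54}\ln(n+1))=O(n^{0.99})$.

On a fixed data sequence the variables $V_M\in[0,M^{26}]$ are independent, and $\sum_M\mathrm{Var}(V_M)/M^{54}<\infty$. Kolmogorov's strong law and (24) give $\sum_{M'\le M}V_{M'}=o(M^{27})$ almost surely. This proves the last assertion. ∎

### Proofs of the corollaries

*Corollary 1.* We may assume $D_n<\infty$. Integrating (2) with respect to $P$ gives

$$\sum_{t\le n}\mathbb E\,\mathrm{KL}(P_t\|\rho_t)\le D_n+Cn^{0.99}.$$

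Let $\theta_t$ be the total variation distance between $P_t$ and $\rho_t$. By the inequalities of Pinsker and Jensen,

$$\frac1n\sum_{t\le n}\mathbb E\theta_t\le\sqrt{\frac{D_n+Cn^{0.99}}{2n}}.\tag{25}$$

The function $a\mapsto s_a(P_t)$ is convex and non-increasing on $[0,\infty)$, with values in $[0,K]$. It is therefore $(2K/\delta)$-Lipschitz on $[\delta/2,\infty)$. For $a\ge\theta_t$ we also have $s_{a+\theta_t}(P_t)\le s_a(\rho_t)\le s_{a-\theta_t}(P_t)$. Hence

$$|s_a(\rho_t)-s_\delta(P_t)|\le\frac{2K}\delta\big(|a-\delta|+\theta_t\big),$$

the bound being trivial when the bracket exceeds $\delta/2$.

Let $0<b<\min(\delta,1-\delta)$. Unless $d_t>b$,

$$\{y\mid u_t(y)>\delta+b\}\subseteq\Gamma_t^\delta\subseteq\{y\mid u_t(y)>\delta-b\}.$$

Averaged over $\tau$, the region $\{y\mid u_t(y)>a\}$ has size $s_a(\rho_t)$ and $P_t$-probability within $\theta_t$ of $1-a$. By Markov's inequality,

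$$\begin{aligned}\mathbb E|\mathrm{cov}_t-(1-\delta)|&\le b+\mathbb E\theta_t+\mathbb Ed_t/b,\\ \frac1K\,\mathbb E|\mathrm{size}_t-s_\delta(P_t)|&\le\frac2\delta(b+\mathbb E\theta_t)+\mathbb Ed_t/b.\end{aligned}\tag{26}$$

Average over $t$, take $b=n^{-0.005}$, and use (3) and (25). The finitely many $n$ for which this $b$ is too large are covered by enlarging $C'$. ∎

*Corollary 2.* Choose refining finite partitions that generate the σ-algebra of $\mathbf X$. For each $l$ and each partition, consider the forecasters that are uniform for the first $l$ trials and afterwards apply a fixed table of positive rational probabilities. The table is indexed by the last $l$ labels and by the partition classes of the last $l+1$ objects. These forecasters form a countable family. Add the conditional distributions of each member of $\mathcal P$.

Let $R$ be the mixture of all these forecasters with positive prior weights. Inequality (6) holds for countable mixtures too, and it shows that $D_n$ is bounded for each $P\in\mathcal P$.

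For stationary $P$, the numbers $H_l:=-\mathbb E\ln P_{l+1}(y_{l+1})$ decrease to a limit $H$. Fix $l$ and $\gamma>0$. By martingale convergence along the partitions and rational approximation, some forecaster in the family has expected log loss at most $H_l+\gamma$ at every trial after the $l$th. By (6),

$$D_n\le n(H_l+\gamma-H)+O(1).$$

Since $l$ and $\gamma$ are arbitrary, $D_n=o(n)$. Now apply Corollary 1. ∎

*Corollary 3.* In epoch $M$, divide $[0,1]$ into $M$ equal bins and use the bins as labels. The forecaster $R$ induces bin probabilities and may still read the original past labels. Rules are evaluated at an example through its object and its bin.

Lemmas 1 and 2 and the estimates for one epoch are unchanged, since they only require $K\le M$. The predictor is therefore exactly valid and satisfies the binned versions of (2) and (3). Binning does not increase Kullback–Leibler divergence, so (25) and (26) hold for the binned distributions, with $K=M$ in epoch $M$.

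The Lebesgue measure of a region is its number of bins divided by $M$. An interval of length $\lambda_t$ is covered by bins of total length at most $\lambda_t+2/M$. Average (26) over $t$, and let $n\to\infty$ and then $b\to0$. ∎

### Proof of Theorem 2

Let $l=d^2$, draw a uniformly random word in $\{0,1\}^l$, and repeat it for ever. This process is stationary, and after trial $l$ each label is determined by the past.

Let $t'<t$ be the last training trial before $t$. Put $t':=0$ if there is none or if the predictor is an rTCM. The region at trial $t$ depends on the past only through the numbers of ones among trials $1,\dots,t'$ and among trials $1,\dots,t-1$.

Call $t$ *good* if none of $t,\dots,t+d-1$ is congruent to $0$ or to $t'$ modulo $l$. Each of the two conditions excludes at most a fraction $d/l$ of the first $n$ trials. For the second condition, count separately within each stretch between training trials.

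If $t$ is good, the $d$ letters in positions $t,\dots,t+d-1$ modulo $l$ have equal multiplicities in each of the two counts. The region therefore depends on these letters only through their sum $\Sigma$. Given $\Sigma$, the other letters and the random numbers, $y_t=1$ with probability $\Sigma/d$. Hence

$$2\,\mathbb P\{y_t\in\Gamma_t^\delta\}-\mathbb E\,\#\Gamma_t^\delta\le\mathbb E|2\Sigma/d-1|\le d^{-1/2}.$$

At the other trials the left-hand side is at most one. It remains to choose $d$ with $d^{-1/2}+2/d\le\gamma$. ∎

### Proof of Theorem 3

We hide a random schedule of hard trials in the distribution of the objects. The schedule cannot be predicted from the past. It is nevertheless a fixed parameter of the i.i.d. distributions under which validity is required.

For each $t$, let $F_t$ be the field with $2^t$ elements. Independently for different $t$, draw a uniformly random polynomial $g_t$ over $F_t$ of degree less than $t$. Call trial $t$ *hard* if $g_t(0)$ lies in a fixed half of $F_t$, and *easy* otherwise.

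Let $\mathbf X:=\prod_tF_t^2$ and

$$x_i:=\big(\xi_{i,t},\,g_t(\xi_{i,t})\big)_{t\ge1},$$

where the $\xi_{i,t}$ are independent and uniform on $F_t\setminus\{0\}$. The label is $0$ at easy trials and an independent fair bit at hard trials. This defines $P$.

*Part 1.* The points $\xi_{1,t},\dots,\xi_{t,t}$ are distinct with probability tending to one. When they are, the predictor interpolates $g_t$. It then outputs $\emptyset$ if the trial is hard and $\{0\}$ if it is easy. When they are not distinct, it chooses between $\emptyset$ and $\mathbf Y$ by a fair coin.

The earlier examples and errors depend on $g_t$ only through at most $t-1$ of its values at non-zero points. Given them and $\xi_{t,t}$, the value $g_t(0)$ is uniform. The conditional error probability is therefore $1/2$, and the expected size tends to $1/2$.

*Part 2.* Take an exactly valid predictor. Let $a$ be the expected fraction of the first $n$ trials that are hard and have no error. Let $b$ be the expected fraction that are easy and have an error. The expected error frequency is $1/2-a+b$, so by assumption $b-a\le o(1)$.

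At a hard trial the label is a fair bit independent of the region. Consequently,

$$\frac1n\sum_{t\le n}\mathbb E\,\#\Gamma_t^\delta\ge2a+\frac12-b=\frac12+\frac{a+b}2-\frac32(b-a).\tag{27}$$

Condition on $g=(g_1,g_2,\dots)$. The objects are then i.i.d. Compare this conditional distribution of the data with the i.i.d. distribution that has the same objects and independent fair labels. Over $n$ trials, the Kullback–Leibler divergence of the former from the latter, in bits, is the number of easy trials.

Under the i.i.d. distribution the error sequence is uniform on $\{0,1\}^n$. By the data-processing inequality, its entropy under the conditional distribution is at least $n$ minus the number of easy trials. Averaging over $g$, the conditional entropy of the errors given $g$ is at least $n/2$ bits.

On the other hand, $g$ determines the hard trials, and the error sequence differs from their indicator sequence in an expected fraction $a+b$ of places. By subadditivity and concavity, the same conditional entropy is at most $nH_2(a+b)$, where $H_2$ is the binary entropy function. Since $H_2(0.11)<1/2$, we get $a+b>0.11$. Substituting this into (27) completes the proof. ∎
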